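# Volume-Free Approximate Prediction Suffix Tree via Subdeterminant Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate prediction suffix tree (aPST) predicts the next symbol from all stored strings within Hamming distance $\epsilon$ of a current suffix. Its known loss bound grows with the volume of a Hamming ball, so each permitted mismatch costs a factor of the context length. We determine what a mismatch has to cost. For trees of size $S$, a logarithmically weighted $\ell_1$ norm of the scores, the optimal number of mistakes is $S(\log S)^{\epsilon/2+o(1)}$. One polynomial-time algorithm attains this rate for all depths and weighting schemes at once. The proof combines a general mistake bound, nearly linear in the $\ell_1$ norm and governed by the subdeterminants of the feature matrix, with a depth-free bound on the subdeterminants of approximate suffix matching.

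## 1. Introduction

Prediction suffix trees (PST) forecast a sequence by adding up scores attached to its recent suffixes (Dekel et al., 2005). A single substituted symbol destroys an exact match. Kim & Walder (2018) therefore introduced the aPST, in which a node contributes whenever it is within Hamming distance $\epsilon$ of the suffix of the same length.

This tolerance appears to be expensive. Consider a tree with $N$ informative nodes of length $D$, each contributing about one unit to the prediction. With the best choice of depth parameter, the loss bound of Kim & Walder is of order $ND^{\epsilon+1/2}$, where $D^\epsilon$ comes from the volume of a Hamming ball. Multiplicative updates pay only the logarithm of this volume, but their bounds grow like $N^2$. Must a learner pay one of these two prices?

In this paper, we show that it need not. We give an efficient algorithm whose bound in this example is
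$$S(\log S)^{\epsilon/2+o(1)},\qquad S=N\log D .$$
The same bound holds for arbitrary real scores, with $S$ defined in Eq. 2, and for that class we prove that the exponent $\epsilon/2$ is optimal. Each mismatch thus costs a factor $\sqrt{\log S}$, however long the contexts are.

Section 2 describes the model. Section 3 gives an online learning algorithm for any feature matrix with small subdeterminants, and Section 4 applies it to aPSTs. Section 5 proves the lower bound, and Section 6 discusses earlier work.

## 2. Background

At round $t$ the learner sees an input $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$ and outputs a real number $\hat h_t$. It then receives $y_t\in\{-1,+1\}$ and suffers the hinge loss $\ell_t=\max\{0,1-y_t\hat h_t\}$. We write $\mathbf y_i^j=y_i\cdots y_j$, and $d$ for the Hamming distance. Logarithms are natural unless indicated, and $C$ denotes an absolute constant that may change between lines.

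Fix an integer $\epsilon\ge0$. A *feature* is a pair $f=(\mathbf s,k)$, where $\mathbf s$ is a nonempty binary string and $0\le k\le\epsilon$. Its value at round $t$ is
$$\phi_t(\mathbf s,k)=\mathbf 1\big[\,|\mathbf s|<t,\ d(\mathbf s,\mathbf y_{t-|\mathbf s|}^{t-1})=k\,\big].$$
A hypothesis $h=(\mathbf w,c)$, with $c$ finitely supported, predicts
$$h_t=\mathbf w\cdot\mathbf x_t+\sum_f c_f\,\phi_t(f).\tag{1}$$
We define the *size* of its tree as
$$S(c)=\sum_{\mathbf s,k}|c_{\mathbf s,k}|\,\log\big(2+|\mathbf s|+|c_{\mathbf s,k}|\big).\tag{2}$$
Nodes with score zero are free, so the size does not charge for spelling out a long string.

The aPST of Kim & Walder, with score function $g$ and parameters $\lambda>0$ and $0<\xi<1$, is the case
$$c_{\mathbf s,k}=\omega(|\mathbf s|,k)\,g(\mathbf s),\qquad \omega(i,k)^2=(1-\xi)^k\,\frac{\lambda^ie^{-\lambda}}{i!}.\tag{3}$$
Against a hypothesis with losses $\ell_t^\star$, they give the bound
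$$\sum_{t:\ell_t>1/2}\ell_t^2\le C(1+\gamma)\Big(\|g^\star\|^2+\|\mathbf w^\star\|^2+\sum_t(\ell_t^\star)^2\Big),\tag{4}$$
where $\gamma=\Theta(\lambda^\epsilon)$ for fixed $\xi$ and large $\lambda$. Nodes of length $D$ call for $\lambda\approx D$, and $\omega(D,0)^2=O(D^{-1/2})$ for every $\lambda$. This gives the order $ND^{\epsilon+1/2}$ quoted above.

## 3. Online Learning with Bounded Subdeterminants

In this section the vectors $\phi_t$ in Eq. 1 are arbitrary finitely supported real vectors on a countable set of features. We make two assumptions, for a given integer $m$:

- **(A1)** There are known weights $\pi_f\in(0,1]$ with $\sum_{f:\phi_t(f)\ne0}\pi_f\le1$ for every $t$.
- **(A2)** There is a known $\Delta\ge1$ such that, for all $p\le m$, every $p\times p$ submatrix of the matrix with rows $\phi_1,\phi_2,\dots$ has determinant at most $\Delta^p$ in absolute value.

Put $\beta=1/200$, $\eta=\beta^2$ and $\kappa=\beta/\Delta$. The algorithm remembers only the rounds with loss above $1/2$, which we call *updates*. Within this section we number the past updates $1,\dots,i-1$ and give the current round the number $i$. Let $A_i$ have rows $\phi_1,\dots,\phi_i$. A feature is *seen* if its column in $A_i$ is nonzero.

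The algorithm first removes from the current row what earlier rows already explain. Given feature weights $v_f>0$, it solves
$$\rho_i=\min_{\mathbf u\in\mathbb R^i:\ u_i=1}\Big\{\|\mathbf u\|^2+\kappa^2\sum_fv_f\,(A_i^\top\mathbf u)_f^2\Big\}.\tag{5}$$
From the minimiser $\mathbf u$ it forms $\mathbf q_i=\mathbf u/\sqrt{\rho_i}$ and the residual $\mathbf r_i=\kappa A_i^\top\mathbf q_i$. Thus $\rho_i\ge1$ and
$$\|\mathbf q_i\|^2+\sum_fv_fr_{if}^2=1.\tag{6}$$
Let $Q_i$ be the lower triangular matrix with rows $\mathbf q_1,\dots,\mathbf q_i$, padded with zeros. Its diagonal entries are $\rho_j^{-1/2}$.

The residuals define a prior. For $\boldsymbol\theta,\mathbf z\in\mathbb R^i$ let
$$\Phi_i(\boldsymbol\theta)=\eta\sum_f\pi_f\left(\frac{\cosh\big(\sum_{j\le i}\theta_jr_{jf}\big)}{\prod_{j\le i}\cosh r_{jf}}-1\right),\qquad \Psi_i(\mathbf z)=\max_{\boldsymbol\theta\in[-1,1]^i}\{\boldsymbol\theta\cdot\mathbf z-\Phi_i(\boldsymbol\theta)\},$$
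with $\Phi_0=\Psi_0=0$. Only seen features contribute to the sum.

A pair $(\mathbf z,\mathbf w)\in\mathbb R^i\times\mathbb R^n$ makes the predictions
$$H_j=\mathbf w\cdot\mathbf x_j+\beta\,(Q_i^{-1}\mathbf z)_j,\qquad j\le i.$$
Since $Q_i$ is triangular, $H_j$ depends only on $\mathbf w,z_1,\dots,z_j$ and does not change as $i$ grows. Let $\psi(a)=\max\{0,3/4-a\}$, and let $\mathcal N$ be the centred Gaussian density with covariance $\eta I$. The algorithm predicts with the log-concave, unnormalised density
$$\mu_i(\mathbf z,\mathbf w)=2^{-i}e^{-\Psi_i(\mathbf z)}\,\mathcal N(\mathbf w)\prod_{j<i}e^{-\psi(y_jH_j)}.$$
We call $a$ an *approximate median* if both $H_i\le a$ and $H_i\ge a$ have probability at least $1/3$ under the normalisation of $\mu_i$.

**Algorithm 1** Online learning with subdeterminant bound $\Delta$.

1. Set $i=1$ and, implicitly, $v_f=\eta\pi_f$ for all $f$. Repeat steps 2–6 on every round.
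2. Compute $\rho_i,\mathbf q_i,\mathbf r_i$ from Eq. 5.
3. If some feature has $r_{if}^2>6$, double $v_f$ for one such feature and return to step 2.
4. Predict an approximate median of $H_i$, clipped to $[-1,1]$. Receive the symbol.
5. If the loss exceeds $1/2$, set $v_f\leftarrow v_f+\eta v_f(1+v_f)r_{if}^2$ for all $f$, store the round, and increase $i$.
6. Otherwise discard the round and undo its doublings.

The following theorem bounds the number of updates in terms of
$$\mathcal K(c)=\Delta\sum_f|c_f|\log\frac{2+\Delta|c_f|}{\pi_f}.$$

**Theorem 1** (subdeterminant mistake bound). *Assume (A1) and (A2). If Algorithm 1 makes $m$ updates, then for every hypothesis $h^\star=(\mathbf w^\star,c^\star)$ with losses $\ell^\star_t$,*
$$m\le C\Big(\mathcal K(c^\star)+\|\mathbf w^\star\|^2+\sum_t(\ell_t^\star)^2\Big).$$

*Proof.* Let $Z_0=1$ and $Z_i=\int\mu_i\,e^{-\psi(y_iH_i)}$. We bound $Z_m$ from both sides, using Lemmas 2 and 3 below.

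Lemma 3(a) gives $\int\mu_i\le Z_{i-1}$. On an update, at least one third of the mass of $\mu_i$ has $y_iH_i\le1/2$, and there $\psi(y_iH_i)\ge1/4$. Since $(1-e^{-1/4})/3>1/14$,
$$Z_m\le e^{-m/14}.\tag{7}$$

For the other direction, write $Q=Q_m$ and $P=(QQ^\top)^{1/2}$, so that $O=Q^{-1}P$ is orthogonal. Let $\sigma_1,\dots,\sigma_m$ be the eigenvalues of $P$. Eq. 6 gives $\sum_j\sigma_j^2\le m$, and Lemma 2 gives $\log\det P=-\frac12\sum_j\log\rho_j\ge-3\eta m$. Hence $P$ is close to the identity:
$$\|P-I\|_F^2\le2\sum_j(1-\sigma_j)\le-2\sum_j\log\sigma_j\le6\eta m.\tag{8}$$

Put $\mathbf z^\star=QA_mc^\star/\beta$. In the integral defining $Z_m$, substitute
$$\mathbf z=\mathbf z^\star+P\boldsymbol\zeta,\qquad \mathbf w=\mathbf w^\star+\beta\boldsymbol\chi .$$
Then $H_j=h_j^\star+\beta\big(\boldsymbol\chi\cdot\mathbf x_j+(O\boldsymbol\zeta)_j\big)$. Regard $\boldsymbol\chi$ as standard Gaussian, and the $\zeta_j$ as independent variables with density $e^{-|\zeta|}/2$, which has variance $2$. Lemma 3(b) and Jensen's inequality give
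$$\log Z_m\ge\log\det P-\eta m-C\mathcal K(c^\star)-\frac{\|\mathbf w^\star\|^2}{2\eta}-\mathbb E\big[\|P\boldsymbol\zeta\|_1-\|\boldsymbol\zeta\|_1\big]-\sum_{j\le m}\mathbb E\,\psi(y_jH_j).$$
By Eq. 8, the first expectation is at most
$$\mathbb E\|(P-I)\boldsymbol\zeta\|_1\le\sqrt{2m}\,\|P-I\|_F\le\sqrt{12}\,\beta m.$$
The function $\psi$ is $1$-Lipschitz, and $\psi(y_jh_j^\star)=\max\{0,\ell_j^\star-1/4\}\le(\ell_j^\star)^2$. Therefore $\mathbb E\,\psi(y_jH_j)\le(\ell_j^\star)^2+\sqrt3\,\beta$. Since $4\eta+(\sqrt{12}+\sqrt3)\beta<0.03$,
$$\log Z_m\ge-0.03\,m-C\mathcal K(c^\star)-\frac{\|\mathbf w^\star\|^2}{2\eta}-\sum_{j\le m}(\ell_j^\star)^2 .$$
Comparing this with Eq. 7 proves the theorem, because $1/14>0.03$. □

For features in $[-1,1]$, Hadamard's inequality always permits $\Delta=\sqrt m$. Theorem 1 then recovers the usual quadratic dependence on $\|c^\star\|_1$, up to logarithms. Polylogarithmic $\Delta$ makes the dependence nearly linear.

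The first lemma used above says that the rescaling factors $\rho_j$ are close to one on average, and that every column of residuals is short.

**Lemma 2.** *Under (A1) and (A2), the loop in steps 2–3 terminates. After $i\le m$ updates,*
$$\sum_{j\le i}\log\rho_j\le6\eta i,\qquad\text{and}\qquad\sum_{j\le i}r_{jf}^2\le\frac2\eta\log\frac2{\eta\pi_f}\quad\text{for every }f.$$

The second says that extending the prior creates no mass, and that the prior is not too small near a hypothesis of low cost.

**Lemma 3.** *Under (A1) and (A2):*

*(a) For all $\mathbf z\in\mathbb R^{i-1}$, we have $\frac12\int e^{-\Psi_i(\mathbf z,z)}dz\le e^{-\Psi_{i-1}(\mathbf z)}$.*

*(b) For all $c$ and all $\mathbf a\in\mathbb R^m$, we have $\Psi_m(Q_mA_mc/\beta+\mathbf a)\le\|\mathbf a\|_1+\eta m+C\mathcal K(c)$.*

The proofs are in Appendices A and B.

## 4. Volume-Free aPST

We now return to the suffix features of Section 2. Set
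$$\pi_{\mathbf s,k}=(|\mathbf s|+1)^{-\epsilon-2}.$$
On any round, at most $\sum_{k\le\epsilon}\binom ik\le(i+1)^\epsilon$ features of length $i$ are nonzero, so (A1) holds. For an integer $p\ge1$ define
$$L=\lceil\log_2p\rceil+2,\quad\tau=(\epsilon+1)^3,\quad K=\lceil\log_2(\tau L^\epsilon)\rceil+1,\quad\Delta_p=41\,\tau KL^{\epsilon/2}.\tag{9}$$
The algorithm chooses $\Delta$ from its own number of updates, so its only parameter is $\epsilon$.

**Algorithm 2** Online learning for volume-free aPST.

1. Set $m=1$.
2. Run a fresh copy of Algorithm 1 with $\Delta=\Delta_m$ until it has made $m$ updates.
3. Double $m$ and return to step 2.

**Theorem 4** (volume-free aPST). *For every stream, every $S\ge16$, and every hypothesis $h^\star=(\mathbf w^\star,c^\star)$ with $S(c^\star)\le S$, the losses of Algorithm 2 satisfy*
$$\sum_{t:\ell_t>1/2}\ell_t^2\le C_\epsilon\,S(\log S)^{\epsilon/2}(\log\log S)^2+C\Big(\|\mathbf w^\star\|^2+\sum_t(\ell_t^\star)^2\Big),$$
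*where $C_\epsilon$ depends only on $\epsilon$. In particular, the right-hand side bounds the number of mistakes.*

*Proof.* If there are no updates, there is nothing to prove. Otherwise let $m$ be the budget of the last completed run. There are fewer than $4m$ updates in total, and clipping ensures $\ell_t\le2$. It suffices to bound $m$, and we may assume $m\ge16$.

Since $\Delta_p$ is nondecreasing, Lemma 5 below gives (A2) with $\Delta=\Delta_m$. For $f=(\mathbf s,k)$,
$$\log\frac{2+\Delta_m|c_f^\star|}{\pi_f}\le\log\Delta_m+(\epsilon+3)\log(2+|\mathbf s|+|c_f^\star|).$$
As $\|c^\star\|_1\le S$, it follows that $\mathcal K(c^\star)=O_\epsilon(S\Delta_m\log\Delta_m)$. Theorem 1 now yields
$$m\le O_\epsilon\big(S(\log m)^{\epsilon/2}(\log\log m)^2\big)+C\Big(\|\mathbf w^\star\|^2+\sum_t(\ell_t^\star)^2\Big).$$
If the second term is at least $m/2$, we are done. Otherwise $m$ is at most twice the first term. Then $m=O_\epsilon(S\sqrt m)$, so $\log m=O_\epsilon(\log S)$. Substituting this into the first term finishes the proof. □

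All the information about strings is contained in the next lemma. Its bound does not involve their lengths.

**Lemma 5.** *For every binary sequence, every $p\times p$ submatrix of the matrix $(\phi_t(\mathbf s,k))$ has determinant at most $\Delta_p^{\,p}$ in absolute value.*

Appendix C gives the proof. It places the rows and columns in a common tree, where a string may correct a symbol on which it is in the minority. A string has at most $L^j$ ways to make $j$ corrections. The $k$ mismatches of a pair are shared between the row and the column, and a determinant pays only the geometric mean of the two counts, which is $L^{k/2}$.

Compared with Eq. 4, Theorem 4 removes the volume from all three terms. It also competes with every $\lambda$ and $\xi$ simultaneously. Eq. 4 can still be smaller for particular trees, such as shallow trees with many tiny scores.

The algorithm is efficient for fixed $\epsilon$. Appendix D gives a randomised implementation that takes time polynomial in $n$ and $t^{\epsilon+1}$ on round $t$ and satisfies Theorem 4 in expectation. To compete only with trees of depth at most $D$, we may omit longer features. The time per round is then polynomial in $n$, $D^{\epsilon+1}$, $\log t$ and the number of updates.

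## 5. Lower Bound

We now show that no algorithm, efficient or not, improves the exponent $\epsilon/2$. The hard hypotheses have the original form of Eq. 3. Constants in this section may depend on $\epsilon$ and $\xi$.

**Theorem 6** (price of a mismatch). *Fix $\epsilon$, $\lambda$ and $\xi$. For all sufficiently large $S$ and every randomised learner, there are a stream with scalar inputs and a hypothesis of the form in Eq. 3 with zero loss, $S(c^\star)\le S$ and $|w^\star|^2=O(\log S)$, such that the expected number of mistakes is*
$$\Omega\big(S(\log S)^{\epsilon/2}/\log\log S\big).$$

We use two published results.

- Bonami's inequality: a polynomial $\Lambda$ of degree at most $\epsilon$ in independent uniform signs satisfies $\mathbb E\Lambda^4\le9^\epsilon(\mathbb E\Lambda^2)^2$ (O'Donnell, 2014, Chapter 9).
- Restricted invertibility, in the form of Spielman & Srivastava (2012): if $\Pi$ is an orthogonal projection of rank $R$ on $\mathbb R^p$, there is a set $X$ of $\lfloor R/4\rfloor$ coordinates with $\Pi_{XX}\succeq\frac R{4p}I$.

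*Proof.* Let $p=2^D$, with $D$ chosen below. Index a matrix $B$ by the strings of length $D$, and set
$$B_{\mathbf u\mathbf s}=(1-\xi)^{d(\mathbf u,\mathbf s)/2}\,\mathbf 1[d(\mathbf u,\mathbf s)\le\epsilon].$$
Each row has squared norm $V=\sum_{k\le\epsilon}\binom Dk(1-\xi)^k=\Theta(D^\epsilon)$. The Fourier characters diagonalise $B$, with eigenvalues
$$\Lambda(\boldsymbol\sigma)=\sum_{J\subseteq\{1,\dots,D\},\,|J|\le\epsilon}(1-\xi)^{|J|/2}\prod_{j\in J}\sigma_j,\qquad\boldsymbol\sigma\in\{-1,+1\}^D.$$
We have $\mathbb E\Lambda^2=V$. By the Bonami and Paley–Zygmund inequalities, at least a fraction $\alpha=9^{-\epsilon}/4$ of the eigenvalues satisfy $\Lambda^2\ge V/2$. Let $\Pi$ project onto their eigenvectors, so that $B^2\succeq(V/2)\Pi$. Restricted invertibility gives a set $X$ of $\Omega(p)$ strings whose rows $B_X$ satisfy
$$B_XB_X^\top\succeq(\alpha V/8)\,I.$$

Draw labels $\mathbf a\in\{-1,+1\}^X$ uniformly, and put $\mathbf b=B_X^\top(B_XB_X^\top)^{-1}\mathbf a$. Then $B_X\mathbf b=\mathbf a$. The map $\mathbf a\mapsto\mathbf b$ has squared operator norm at most $8/(\alpha V)$, so
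$$\|\mathbf b\|^2=O(p/V),\qquad\|\mathbf b\|_1=O(p/\sqrt V).$$
Each coordinate of $\mathbf b$ and of $B\mathbf b$ is a weighted sum of independent signs with variance at most $8/\alpha$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all these coordinates are bounded in absolute value by some fixed $G=O(\sqrt D)$. Call such label vectors *good*.

The stream goes through the strings $\mathbf u\in X$ in turn. It emits the $D$ symbols of $\mathbf u$ with inputs $x_t=y_t$, followed by the symbol $a_{\mathbf u}$ with input $0$. On average over $\mathbf a$, any learner misses $|X|/2$ of these labels. Label vectors that are not good contribute at most $|X|/4$ to this average. Hence some good $\mathbf a$ forces at least $|X|/4=\Omega(2^D)$ expected mistakes.

Take $w^\star=G+1$. Let $g^\star(\mathbf s)=b_{\mathbf s}/\omega(D,0)$ for $|\mathbf s|=D$, and let all other scores be zero. On a label round this hypothesis outputs exactly $a_{\mathbf u}$. On every other round the tree contributes at most $G$ in absolute value, so the margin is at least one. The loss is therefore zero, and
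$$S(c^\star)\le(\epsilon+1)\|\mathbf b\|_1\log(2+D+G)=O(2^DD^{-\epsilon/2}\log D).$$
Choose the largest $D$ for which the last bound is at most $S$. Then $D=\Theta(\log S)$ and $2^D=\Omega(SD^{\epsilon/2}/\log D)$. □

Theorems 4 and 6 differ by a factor $O((\log\log S)^3)$. The construction also explains our choice of norm. It forces $\Omega(V\|\mathbf b\|^2)$ mistakes, so a bound proportional to the squared Euclidean norm of $c^\star$ must carry the volume.

## 6. Related Work

Dekel et al. (2005) give margin-based, self-bounded algorithms for exact PSTs. Karampatziakis & Kozen (2009) replace the additive updates by the multiplicative ones of Littlestone (1988), and Kim & Walder (2018) add approximate matching. These guarantees are all quadratic in a norm of the scores. Kosoy (2026) bounds mistakes by string complexity measures of the sequence itself, such as its grammar size.

Nearly linear bounds are known in other settings. Cesa-Bianchi et al. (2009) predict the labels of a tree with mistakes proportional to the cut size, up to a logarithm of the diameter. This anticipates the case $\epsilon=0$ of Theorem 4. Sabato et al. (2015) obtain bounds linear in the $\ell_1$ norm for nonnegative weights and a small threshold. Gerchinovitz (2013) obtains regression bounds nearly linear in the number of nonzero weights, using a heavy-tailed prior that is not log-concave.

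The quantity in (A2) is the determinant lower bound of Lovász et al. (1986) from discrepancy theory. Nikolov et al. (2026) factorise a matrix online within polylogarithmic factors of its $\gamma_2$ norm. Running the Perceptron on their factorisation gives a bound quadratic in $\|c^\star\|_1$. Lemma 2 is in the same spirit, but it controls a determinant and does not depend on the total number of features.

Several of our tools are classical. The mass argument follows weighted majority (Littlestone & Warmuth, 1994), log-determinant potentials appear in the second-order Perceptron (Cesa-Bianchi et al., 2005), and the hyperbolic cosine potential goes back to Spencer (1977). The tree in Lemma 5 is a signed variant of the $k$-errata tree of Cole et al. (2004), and we decompose it by tree contraction (Miller & Reif, 1985).

## 7. Conclusion

We have shown that the optimal mistake bound for binary aPSTs of size $S$ is $S(\log S)^{\epsilon/2+o(1)}$, and that it is attainable in polynomial time for fixed $\epsilon$. The result is theoretical: the constants are large, and the volume of the Hamming ball still appears in the running time. It remains open to find a practical update with the same guarantee, to close the $\log\log$ gap, and to determine the exponent for large alphabets and for edit distance.

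# Appendix

## A. Proof of Lemma 2

By Eq. 6, $v_fr_{if}^2\le1$. A weight is therefore doubled only while it is below $1/6$. Only finitely many features are seen, so the loop terminates.

Let $R=\sum_{j\le i}\log\rho_j$, and consider the potential $W=\sum_{f\text{ seen}}\log(1+v_f)$. It increases in three ways.

*New features.* By (A1), these add at most $\eta$ per update.

*Step 5.* This multiplies $1+v_f$ by $1+\eta v_fr_{jf}^2$. By Eq. 6, it adds at most $\eta$ per update.

*Doublings.* Doubling $v_f$ adds at most $v_f$. Let $F$ be the quadratic form in Eq. 5 before the doubling, with minimiser $\mathbf u$, minimum $\rho$ and residual $\mathbf r$. Every feasible $\mathbf u'$ satisfies $F(\mathbf u')=\rho+F(\mathbf u'-\mathbf u)$. Write $b=\kappa(A_j^\top\mathbf u)_f$ and $b'=\kappa(A_j^\top\mathbf u')_f$. After the doubling, the objective at $\mathbf u'$ is at least
$$\rho+v_f(b'-b)^2+v_fb'^2\ge\rho+v_fb^2/2=\rho\,(1+v_fr_f^2/2).$$
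Since $v_fr_f^2\le1$ and $r_f^2>6$, the value $\log\rho$ increases by at least $v_fr_f^2/3\ge2v_f$. It is nonnegative at the start of the round, so the doublings in update $j$ add at most $\frac12\log\rho_j$ to $W$.

Altogether, $W\le2\eta i+R/2$.

Let $V$ be the diagonal matrix of the final weights of the seen features. With these weights, the minima in Eq. 5 are the ratios of consecutive leading principal minors of $I+\kappa^2A_iVA_i^\top$. Weights only increase from one update to the next, so these ratios dominate the actual $\rho_j$. Expanding in principal minors, and then using the Cauchy–Binet formula and (A2),
$$e^R\le\det(I+\kappa^2A_iVA_i^\top)=\sum_{|X|=|Y|}\kappa^{2|X|}\det\big((A_i)_{XY}\big)^2\prod_{f\in Y}v_f\le(1+\eta)^ie^W.$$
Hence $R\le3\eta i+R/2$, which is the first claim.

For the second claim, follow the ratio $v_f/(1+v_f)$. It starts at no less than $\eta\pi_f/2$, never decreases across updates, and stays below one. Step 5 multiplies it by
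$$1+\frac{\eta r_{jf}^2}{1+\eta v_fr_{jf}^2}\ge\exp(\eta r_{jf}^2/2),$$
where we used $v_fr_{jf}^2\le1$ and $r_{jf}^2\le6$. Taking the product over $j$ proves the claim. □

## B. Proof of Lemma 3

(a) The identity $\cosh(x+r)+\cosh(x-r)=2\cosh x\cosh r$ gives
$$\tfrac12\big(\Phi_i(\boldsymbol\theta,1)+\Phi_i(\boldsymbol\theta,-1)\big)=\Phi_{i-1}(\boldsymbol\theta).$$
Let $\boldsymbol\theta$ attain the maximum in $\Psi_{i-1}(\mathbf z)$, and put $z_0=\frac12(\Phi_i(\boldsymbol\theta,1)-\Phi_i(\boldsymbol\theta,-1))$. Testing the points $(\boldsymbol\theta,\pm1)$ shows that
$$\Psi_i(\mathbf z,z)\ge\Psi_{i-1}(\mathbf z)+|z-z_0|.$$
The claim follows because $\int e^{-|z-z_0|}dz=2$.

(b) Since $\boldsymbol\theta\cdot\mathbf a\le\|\mathbf a\|_1$ on the cube, it suffices to treat $\mathbf a=0$. Put $b_f=\Delta c_f/\eta$. The $j$th coordinate of $\mathbf z^\star=Q_mA_mc/\beta$ equals $\sum_fr_{jf}b_f$. By Lemma 2 and $\cosh r\le e^{r^2/2}$,
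$$\alpha_f:=\frac{\eta\pi_f}{2\prod_j\cosh r_{jf}}\ge\Big(\frac{\eta\pi_f}2\Big)^{1+1/\eta}.$$
By (A1), the seen features have total $\pi$-weight at most $m$. Maximising separately over each quantity $x=\sum_j\theta_jr_{jf}$, and using $2\cosh x\ge e^{|x|}$, we obtain
$$\Psi_m(\mathbf z^\star)\le\eta m+\sum_{f\text{ seen}}\sup_x\{|b_f|x-\alpha_fe^x\}\le\eta m+\sum_f|b_f|\log\frac{1+|b_f|}{\alpha_f}.$$
The last sum is at most $C\mathcal K(c)$, since $\eta$ is an absolute constant. □

## C. Proof of Lemma 5

We first record a consequence of tree contraction.

**Lemma 7.** *In a rooted forest with $N$ nodes there are families $\mathcal C_0,\mathcal C_1,\dots$ of downward paths, called segments, with the following properties. The family $\mathcal C_h$ consists of at most $N2^{-h}$ disjoint segments. Every downward path is a disjoint union of segments, at most four from each family.*

*Proof.* Let $\mathcal C_0$ be the forest of single nodes. Given the forest $\mathcal C_h$, call a node *unary* if it has exactly one child. In each maximal chain of unary nodes, merge the first, third, and subsequent odd-numbered nodes with their children. Then delete all leaves. The resulting forest is $\mathcal C_{h+1}$, and its nodes are again disjoint downward paths of the original forest.

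The number of nodes falls by at least half the number of unary nodes plus the number of leaves. Branching nodes do not outnumber leaves, so the size at least halves.

Now take a downward path in $\mathcal C_h$. Remove each endpoint that was merged with a node outside the path. If the remainder ends in a deleted leaf, also remove the at most two nodes forming that leaf. We have removed at most four nodes, and the rest is a downward path in $\mathcal C_{h+1}$, possibly empty. Repeating this proves the lemma. □

Let $A$ be a $p\times p$ submatrix of the feature matrix, and take $L,\tau,K$ from Eq. 9. Treat the rows and columns of $A$ as $2p$ distinct *items*. Row $t$ carries the reversal of $\mathbf y_1^{t-1}$, and column $(\mathbf s,k)$ carries the reversal of $\mathbf s$. Suffix comparisons thus become prefix comparisons. Write $|a|$ for the length of the string carried by item $a$.

**The correction tree.** For each word $z$ over $\{0,1\}$ we define a set $U_z$ of items. The empty word receives all items. Given $U_z$, let
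$$U_{z0}=\{a\in U_z:|a|>|z|\}.$$
Split $U_{z0}$ into two classes by the symbol at position $|z|+1$. Let $U_{z1}$ be the smaller class, possibly empty, with ties broken arbitrarily. Its members are called *light at $z$*. A light item belongs to both children, and we call its move to $z0$ a *correction*.

For $a\in U_z$, let $j(a,z)$ count its corrections on the way to $z$. Let $\nu(z)$ count the ones in $z$. Since $|U_z|\le2p\cdot2^{-\nu(z)}$, a nonempty $U_z$ has $\nu(z)\le L-1$.

Fix an item $a$ and an integer $j$. If $a\in U_z$ and $|z|<|a|$, exactly one child of $z$ contains $a$ without a further correction. Hence
$$\mathcal P_j(a)=\{z:a\in U_z,\ j(a,z)=j\}$$
is a disjoint union of downward paths. Each path is determined by the values of $\nu$ at its $j$ corrections, because these values fix the choice made at every node where $a$ is light. There are therefore at most $L^j$ such paths.

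**An identity.** Suppose that $|a|,|b|\ge i$ and that their first $i$ symbols differ in $k$ places. For a formal variable $X$,
$$\sum_{|z|=i:\ a,b\in U_z}X^{j(a,z)+j(b,z)}(1-X^2)^{\nu(z)}=X^k.\tag{10}$$
To see this, induct on $i$ and replace the term of $z$ by the terms of its children:

- If neither item is light, the term is unchanged.
- If exactly one is light, the term is multiplied by $X$.
- If both are light, the term is multiplied by $X^2+(1-X^2)=1$.

Exactly one item is light precisely when their next symbols differ. This proves Eq. 10.

Let $a$ be a row, and let $b$ be a column with distance parameter $k_b$. Taking the coefficient of $X^{k_b}$ at $i=|b|$ gives
$$A_{ab}=\sum_{j+j'+2l=k_b}\ \ \sum_{z\in\mathcal P_j(a)\cap\mathcal P_{j'}(b),\ |z|=|b|}(-1)^l\binom{\nu(z)}l.\tag{11}$$
If $|a|<|b|$, both sides vanish, so Eq. 11 holds for all entries.

**Rank-one terms.** Fix one of the at most $\tau$ triples $(j,j',l)$ with $j+j'+2l\le\epsilon$. Each column $b$ with $k_b=j+j'+2l$ *marks* the nodes of $\mathcal P_{j'}(b)$ at depth $|b|$. It marks at most $L^{j'}$ nodes.

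Under the ancestor order, the marked nodes form a forest with at most $pL^\epsilon$ nodes. Apply Lemma 7 to this forest. Each path of $\mathcal P_j(a)$ meets it in a downward path, which we decompose into segments. For $\Gamma\in\mathcal C_h$ define two vectors in $\mathbb R^p$:

- $\mathbf u_\Gamma$ is the indicator of the rows whose decompositions use $\Gamma$ at level $h$. A row uses $\Gamma$ at most once, since its paths are disjoint.
- $\mathbf v_\Gamma$ has entry $(-1)^l\binom{\nu(z)}l$ at each column that marks some $z\in\Gamma$, and zero elsewhere. Such a $z$ is unique, since all marks of a column have the same depth.

The contribution of the triple to Eq. 11 is exactly $\sum_h\sum_{\Gamma\in\mathcal C_h}\mathbf u_\Gamma\mathbf v_\Gamma^\top$. At each level,
$$\sum_{\Gamma\in\mathcal C_h}\|\mathbf u_\Gamma\|^2\le4pL^j,\qquad\sum_{\Gamma\in\mathcal C_h}\|\mathbf v_\Gamma\|^2\le pL^{j'+2l}.$$
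Put $\sigma_\Gamma=\|\mathbf u_\Gamma\|\|\mathbf v_\Gamma\|$ and $\sigma_0=2\tau KL^{\epsilon/2}$. The Cauchy–Schwarz inequality gives
$$\sum_{\Gamma\in\mathcal C_h}\frac{\sigma_\Gamma}{\sigma_0}\le\frac p{\tau K}.\tag{12}$$

**The determinant.** Collect the rank-one terms of all triples and levels. Their sum is $A$. By the Cauchy–Binet formula and Hadamard's inequality,
$$|\det A|\le\sum_{|Y|=p}\ \prod_{\Gamma\in Y}\sigma_\Gamma\le\sigma_0^{\,p}\prod_\Gamma\Big(1+\frac{\sigma_\Gamma}{\sigma_0}\Big).$$
We bound the logarithm of the last product, one triple at a time. By Eq. 12, levels $0,\dots,K-1$ contribute at most $p/\tau$ in total.

For $i\ge1$, level $K-1+i$ has at most $(p/\tau)2^{-i}$ segments. The logarithm is concave, and $x\log(1+a/x)$ increases with $x$ for $a>0$. Hence Eq. 12 bounds the contribution of this level by
$$(p/\tau)\,2^{-i}\log(1+2^i).$$
These terms sum to less than $2p/\tau$. Each triple therefore contributes at most $3p/\tau$, and
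$$|\det A|\le(e^3\sigma_0)^p\le\Delta_p^{\,p}.\qquad\square$$

## D. Running Time

We count arithmetic operations on real numbers. Let $D$ be the depth cap, or $D=t$ if there is none. At most $i(D+1)^{\epsilon+1}$ features are seen. In one round, each is doubled $O_\epsilon(\log(D+1))$ times, and each doubling requires the solution of one linear system. It remains to implement step 4.

We use log-concave sampling (Lovász & Vempala, 2007) in the following form. Let $F$ be a convex function on $\mathbb R^N$, given by an evaluation oracle, such that for some $B\ge1$,
$$\|\mathbf a\|/B-B\le F(\mathbf a)\le B+e^B\|\mathbf a\|^2.$$
Then the density proportional to $e^{-F}$ can be sampled within total variation distance $1/100$ in time polynomial in $N$ and $B$.

In our case,
$$F(\mathbf z,\mathbf w)=\Psi_i(\mathbf z)+\frac{\|\mathbf w\|^2}{2\eta}+\sum_{j<i}\psi(y_jH_j).$$
Evaluating $\Psi_i$ means maximising an explicit concave function over a cube. The ellipsoid method does this to exponentially small error in polynomial time.

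We have $\Phi_i\ge-i$ everywhere. Since $|r_{jf}|\le\sqrt6$, we also have $\Phi_i\le i$ on $[-\frac1{3i},\frac1{3i}]^i$. Hence
$$\|\mathbf z\|_1/(3i)-i\le\Psi_i(\mathbf z)\le\|\mathbf z\|_1+i.$$
The entries of $Q_i$ are at most one in absolute value. Lemma 2, applied as if the current round were stored, gives $\det Q_i\ge e^{-3\eta i}$. By Cramer's rule, $\|Q_i^{-1}\|\le e^{O(i\log(i+1))}$. The sampling condition thus holds with $B$ polynomial in $i$.

By Hoeffding's inequality, the median of $O(\log(t+1))$ independent samples of $H_i$ is an approximate median with probability at least $1-t^{-2}$. On a round where it fails, we still have $Z_i\le Z_{i-1}$. Each failure therefore adds only a constant to the bounds of Theorems 1 and 4. The expected number of failures is less than two, so Theorem 4 holds in expectation. □
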